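\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\err}{\operatorname{err}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\dd}{\mathrm{d}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Quadratization, Lyapunov Exponents and the Convergence of Carleman Linearization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well truncated Carleman linearization can converge when one is free to choose the quadratization, that is, the exact rewriting of a polynomial ODE as a quadratic system in finitely many polynomial variables. Given a compact forward invariant set with maximal Lyapunov exponent $\lambda$, and any $\sigma>\max(\lambda,0)$, we construct one quadratization whose truncation error at order $N$ is $O(e^{\sigma t}\exp(-\kappa Ne^{-\sigma t}))$ on that set for all $t\geq0$, with $\kappa>0$. On trapping regions we prove a matching lower bound: the infimum over quadratizations of the exponential growth rate of the required order is $\max(\lambda,0)$. We also prove that a quadratization satisfying the weak nonlinearity condition $R<1$ on a compact set exists if and only if the origin is exponentially stable and attracts that set, and that $R$ can then be made arbitrarily small. These two constructions come with no bound on the number of variables. For quadratic systems, one additional variable already gives convergence, with an explicit dimension-free error bound, for as long as the solution stays in a prescribed ball.
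\end{abstract}

\paragraph{Keywords:} Carleman linearization, polynomial ODEs, quadratization, Lyapunov exponents, basin of attraction.

\section{Introduction}

The method of Carleman \cite{carleman} replaces a polynomial differential equation by the infinite linear system satisfied by the monomials of the state. Cutting this system at degree $N$ gives a finite linear model that does not depend on the initial condition. This has made the method attractive for reachability analysis \cite{FS} and for quantum algorithms \cite{liu}. The question of when the truncations converge goes back at least to Bellman and Richardson \cite{BR}.

Forets and Pouly \cite{FP} obtained explicit error bounds by first rewriting the equation as a quadratic system $z'=F_1z+F_2z^{[2]}$. In general their bounds certify convergence up to a finite time, and they asked how this range could be extended. Amini, Zheng, Sun and Motee \cite{amini} treated analytic systems, and Boreale and Collodi \cite{BC} sharpened the bounds for polynomial ones. Convergence for all times is known under smallness conditions. The standard one, introduced by Liu et al.\ \cite{liu} and written with the logarithmic norm $\mu$ by Krovi \cite{krovi}, is
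\begin{equation}\label{eq:weak}
\mu(F_1)<0,\qquad R=\frac{\norm{F_2}\,\norm{z(0)}}{|\mu(F_1)|}<1 .
\end{equation}
There are variants for adapted norms, conserved quantities and nonresonant spectra \cite{das,jennings,wu}. Without such conditions the truncations can diverge after a finite time. Proposed remedies include shifting the expansion point \cite{pivot}, switching between local charts \cite{NJ}, and resumming the output with a conformal map \cite{zhu}.

The rewriting as a quadratic system, called quadratization, is far from unique. This freedom has been used to minimize the number of variables \cite{bychkov}, to preserve the stability of equilibria \cite{CP}, and to improve Lyapunov certificates \cite{CZ}. We know of no work that determines what it can achieve for Carleman linearization.

In this paper we take up that question for
\begin{equation}\label{eq:ode}
x'=f(x),\qquad x(0)=x_0\in\R^n,
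\end{equation}
where $f$ is any real polynomial vector field. The quadratization is chosen once, independently of $N$ and $t$, and the truncated linear system is exactly the one of \cite{FP}. Our results are the following.

\begin{itemize}
\item For quadratic $f$, one additional variable gives convergence for as long as the solution stays in a prescribed ball of any radius. The error bound is explicit and independent of $n$ (Theorem~\ref{thm:one}).

\item On a compact forward invariant set with maximal Lyapunov exponent $\lambda$, for each $\sigma>\max(\lambda,0)$, some quadratization reaches accuracy $\epsilon$ up to time $t$ with order $N=O(e^{\sigma t}(1+t+\log(1/\epsilon)))$ (Theorem~\ref{thm:upper}). On a trapping region with $\lambda>0$, every sufficiently accurate polynomial approximation of the flow has degree at least a constant times $e^{\lambda t}$ (Theorem~\ref{thm:lower}). This determines the optimal exponent on trapping regions, and it is our main result.

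\item Some quadratization satisfies \eqref{eq:weak} on a compact set of initial states if and only if that set lies in the basin of an exponentially stable equilibrium at the origin. In that case $R$ can be made arbitrarily small (Theorem~\ref{thm:weak}).
\end{itemize}

The constructions in the last two items use a number of variables that we do not bound. They describe the reach of the method, and we claim no gain in running time from them, classical or quantum.

Several ingredients are classical. The series behind Theorem~\ref{thm:one} is a Wild sum \cite{wild,GPT}, and we estimate it by mapping a disc into a strip of complex times, as Poincar\'e did \cite{poincare}. Time-shifted copies of the state are a familiar source of nearly linear coordinates \cite{brunton}. Damping terms that vanish on the lifted state space come from Cai and Pogudin \cite{CP}. Chaos is a known obstruction to quantum solvers \cite{lewis}, and Theorem~\ref{thm:lower} is an analogue for polynomial degree. Theorem~\ref{thm:weak} is related to the existence of polynomial Lyapunov functions \cite{peet} and of linearizing coordinates, not polynomial in general, on a basin of attraction \cite{LM}.

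Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:embedding} describes the embedding. The theorems are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}, with two approximation lemmas deferred to the appendices. Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Unless stated otherwise, $\norm{\cdot}$ is the supremum norm on $\R^m$ or $\CC^m$, or the induced matrix norm. The Euclidean norm is $\norm{\cdot}_2$. The projection onto the first $n$ coordinates is $\Pi$. A polynomial is \emph{real} if its coefficients are real.

We write $\phi_t$ for the flow of \eqref{eq:ode} and allow complex initial states. The set of states whose solution exists on $[0,t]$ is open in $\CC^n$, and $\phi_t$ is holomorphic on it. The Lie derivative of a map $g$ is $Lg=Dg\cdot f$. It satisfies
\[
L(g\circ\phi_t)=\partial_t(g\circ\phi_t)=(Lg)\circ\phi_t .
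\]

\subsection{Kronecker powers and logarithmic norm}

Let $y^{[i]}$ be the $i$-th Kronecker power of $y$, and let $\mu(A)=\lim_{h\to0^+}(\norm{I+hA}-1)/h$. For a matrix $G$ of size $m\times m^j$ put
\[
G^{(i)}=\sum_{k=1}^i I^{[k-1]}\otimes G\otimes I^{[i-k]} .
\]
If $y'=\sum_jG_jy^{[j]}$, then $(y^{[i]})'=\sum_jG_j^{(i)}y^{[i+j-1]}$. For both the supremum and the Euclidean norm, and for $t\geq0$,
\begin{equation}\label{eq:kron}
\begin{gathered}
\norm{y^{[i]}}=\norm{y}^i,\qquad \norm{G^{(i)}}\leq i\norm{G},\\
\mu(A^{(i)})\leq i\mu(A),\qquad \norm{e^{tA}}\leq e^{t\mu(A)} .
\end{gathered}
\end{equation}

\subsection{Maximal Lyapunov exponent}

A nonempty compact set $K\subset\R^n$ is \emph{forward invariant} if $\phi_t(K)\subset K$ for all $t\geq0$. It is a \emph{trapping region} if, in addition, $\phi_{t_0}(K)$ lies in the interior of $K$ for some $t_0>0$. For forward invariant $K$, the function $a(t)=\max_{x\in K}\norm{D\phi_t(x)}$ is submultiplicative. Hence the \emph{maximal Lyapunov exponent}
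\[
\lambda=\lambda(K)=\lim_{t\to\infty}\frac1t\log a(t)
\]
exists. We put $\lambda^+=\max(\lambda,0)$. The next lemma is the usual passage from linear to nonlinear growth (compare \cite{GS}).

\begin{lemma}\label{lem:tube}
Let $K$ be compact and forward invariant, and let $\nu>\lambda^+/2$. There is $b_0\in(0,1/2]$ with the following property. Suppose that $x\in K$, $w\in\CC^n$, $T\geq0$, $0<b\leq b_0$, and $\norm{D\phi_t(x)w}\leq be^{-\nu(T-t)}$ on $[0,T]$. Then $\phi_t(x+w)$ exists on $[0,T]$, and there
\[
\norm{\phi_t(x+w)-\phi_t(x)-D\phi_t(x)w}\leq\tfrac12be^{-\nu(T-t)} .
\]
\end{lemma}

\begin{proof}
Choose $\lambda'\in(\lambda,2\nu)$ and $B_1$ with $a(t)\leq B_1e^{\lambda't}$. Choose $B_2$ such that $\norm{f(y+d)-f(y)-Df(y)d}\leq B_2\norm{d}^2$ for $y\in K$ and $\norm{d}\leq1$. Let $d(t)=\phi_t(x+w)-\phi_t(x)$. As long as $\norm{d(u)}\leq2be^{-\nu(T-u)}$, variation of constants gives
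\begin{align*}
\norm{d(t)-D\phi_t(x)w}&\leq\int_0^tB_1e^{\lambda'(t-u)}\,4B_2b^2e^{-2\nu(T-u)}\,\dd u\\
&\leq\frac{4B_1B_2}{2\nu-\lambda'}\,b^2e^{-2\nu(T-t)} .
\end{align*}
For small $b_0$ this is at most $\frac12be^{-\nu(T-t)}$. The assumed bound then holds with $3/2$ in place of $2$, so it persists up to time $T$.
\end{proof}

\section{Carleman embedding}\label{sec:embedding}

\subsection{Quadratizations}

\begin{definition}
A \emph{quadratization} of $f$ consists of a real polynomial map $\Psi:\R^n\to\R^m$ with $\Pi\Psi(x)=x$, and real matrices $F_1,F_2$, such that
\begin{equation}\label{eq:quad}
L\Psi=F_1\Psi+F_2\Psi^{[2]}
\end{equation}
as an identity of polynomials. Components of $\Psi$ may be constant or repeated.
\end{definition}

Thus $z(t)=\Psi(x(t))$ solves $z'=F_1z+F_2z^{[2]}$ exactly. We denote the flow of this quadratic system on $\CC^m$ by $\Phi_t$. The reduction in \cite[Proposition 3.4]{FP} is a quadratization. Identity \eqref{eq:quad} constrains the quadratic vector field only on the image of $\Psi$.

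\subsection{Truncation}

The truncated Carleman system of order $N$ of a quadratization is
\[
\hat y_i'=F_1^{(i)}\hat y_i+F_2^{(i)}\hat y_{i+1},\qquad \hat y_i(0)=\Psi(x_0)^{[i]},\qquad 1\leq i\leq N,
\]
with $\hat y_{N+1}=0$. Its output is $\hat x_N=\Pi\hat y_1$, and its error is $\err_N(t)=\norm{x(t)-\hat x_N(t)}$. If $\norm{\Psi(x(u))}\leq\alpha$ on $[0,t]$, then by \cite[Theorem 4.2]{FP}
\begin{equation}\label{eq:FP}
\err_N(t)\leq\alpha\left(\alpha\norm{F_2}\,\frac{e^{\mu(F_1)t}-1}{\mu(F_1)}\right)^N .
\end{equation}
The following description of the output is known; see for instance \cite{das}.

\begin{lemma}\label{lem:taylor}
The output $\hat x_N(t)$ is the value at $s=1$ of the Taylor polynomial of degree $N$, at $s=0$, of the map $s\mapsto\Pi\Phi_t(s\Psi(x_0))$.
\end{lemma}

\begin{proof}
For small $s$, the vectors $y_i=\Phi_t(s\Psi(x_0))^{[i]}$ satisfy $y_i'=F_1^{(i)}y_i+F_2^{(i)}y_{i+1}$, and $y_{N+1}=O(s^{N+1})$. So the Taylor polynomials of degree $N$ of $y_1,\ldots,y_N$ solve the truncated equations with initial values $s^i\Psi(x_0)^{[i]}$.
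\end{proof}

Convergence therefore depends on the solutions that start at the complex multiples $s\Psi(x_0)$. These points generally lie off the image of $\Psi$, where we are free to design the vector field.

\subsection{Lifting along the flow}\label{ssec:shift}

Two of our proofs use the fact that the flow acts on a segment of trajectory by a shift. Fix a smooth function $\vartheta:\R\to[0,1]$ equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Let $T\geq1$ and $\nu\in\R$. Let $g_\theta$, $0\leq\theta\leq T$, be a smooth family of holomorphic maps from an open subset of $\CC^n$ to $\CC^l$. Define
\begin{align}
p_\theta&=\vartheta(T-\theta)e^{-\nu\theta}g_\theta,\nonumber\\
q_\theta&=Lp_\theta-\nu p_\theta-\partial_\theta p_\theta
=e^{-\nu\theta}\big(\vartheta'(T-\theta)g_\theta+\vartheta(T-\theta)(Lg_\theta-\partial_\theta g_\theta)\big),\label{eq:q}
\end{align}
both extended by zero for $\theta>T$.

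Let $h=T/J$ with $J$ a positive integer. For $y=(y_0,\ldots,y_J)\in(\CC^l)^{J+1}$ put $(\nabla_hy)_j=(y_{j+1}-y_j)/h$, where $y_{J+1}=0$. Set
\begin{equation}\label{eq:shift}
P=(p_0,p_h,\ldots,p_{Jh}),\qquad A=\nu I+\nabla_h .
\end{equation}
The first block of $P$ is $g_0$. Besides the supremum norm, we use the inner product norm
\[
\norm{y}_h^2=h\sum_{j=0}^J\big(\norm{y_j}_2^2+\norm{(\nabla_hy)_j}_2^2\big).
\]

\begin{lemma}\label{lem:shift}
In both norms, $\mu(A)\leq\nu$ and each coordinate of $y_0$ is a linear functional of norm at most $1$. As $h\to0$, uniformly on compact sets,
\[
\norm{P}\to\max_\theta\norm{p_\theta},\qquad \norm{LP-AP}\to\max_\theta\norm{q_\theta}.
\]
For $\norm{\cdot}_h$ the limits are the $H^1(0,T)$ norms of $\theta\mapsto p_\theta$ and $\theta\mapsto q_\theta$.
\end{lemma}

\begin{proof}
The shift $I+h\nabla_h$ commutes with $\nabla_h$ and is a contraction in both norms. Hence $\mu(\nabla_h)\leq0$. By telescoping and the Cauchy--Schwarz inequality,
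\[
\norm{y_0}_2^2\leq h\sum_j\norm{(\nabla_hy)_j}_2\big(\norm{y_j}_2+\norm{y_{j+1}}_2\big)\leq\norm{y}_h^2 .
\]
Block $j$ of $LP-AP$ is the value at $\theta=jh$ of $q_\theta+\partial_\theta p_\theta-(p_{\theta+h}-p_\theta)/h$. This function of $\theta$ vanishes for $\theta\geq T$ and converges to $q_\theta$ in $C^1$. The limits follow.
\end{proof}

\section{Main results}\label{sec:main}

\subsection{One additional variable}

Let $f(x)=f_0+f_1x+f_2x^{[2]}$. For every $\sigma>0$, the map $\Psi(x)=(x,1)$ and the system
\begin{equation}\label{eq:one}
\begin{aligned}
z'&=c^2f_0+cf_1z+f_2z^{[2]}+\sigma(c-1)z,\\
c'&=\sigma(c-1)c
\end{aligned}
\end{equation}
form a quadratization.

\begin{theorem}\label{thm:one}
Let $\alpha,\sigma>0$ satisfy $\sigma\geq2\norm{f_0}/\alpha+4\norm{f_1}+8\alpha\norm{f_2}$. If $\norm{x(u)}\leq\alpha$ for $0\leq u\leq t$, then the quadratization \eqref{eq:one} satisfies, for all $N\geq1$,
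\[
\err_N(t)\leq3\alpha\left(1-\tfrac12e^{-\sigma t}\right)^N .
\]
\end{theorem}

The proof is in Section~\ref{ssec:proofone}. A system of higher degree can first be made quadratic by any quadratization.

\subsection{Optimal growth of the truncation order}

From now on $f$ has arbitrary degree.

\begin{theorem}\label{thm:upper}
Let $K$ be compact and forward invariant, and let $\sigma>\lambda^+$. There are a quadratization of $f$ and constants $B>0$ and $\kappa\in(0,1)$ such that
\[
\err_N(t)\leq Be^{\sigma t}\left(1-\kappa e^{-\sigma t}\right)^N
\]
for all $x_0\in K$, all $t\geq0$ and all $N\geq1$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $K$ be a trapping region with $\lambda>0$. There are $\epsilon_0,c_0>0$ such that, for all $t\geq0$, every real polynomial map $p$ with $\max_K\norm{p-\phi_t}\leq\epsilon_0$ has degree at least $c_0e^{\lambda t}$.
\end{theorem}

These are proved in Sections~\ref{ssec:proofupper} and~\ref{ssec:prooflower}. For a quadratization $Q$, let $N_Q(t,\epsilon)$ be the least order whose error is at most $\epsilon$ on $[0,t]$ for all $x_0\in K$, or $\infty$ if there is none. The output $\hat x_N(t)$ is a polynomial in $x_0$ of degree at most $N\deg\Psi$. So the two theorems give the following formula.

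\begin{corollary}\label{cor:main}
If $K$ is a trapping region, then for all sufficiently small $\epsilon>0$,
\[
\inf_Q\ \limsup_{t\to\infty}\ \frac1t\log N_Q(t,\epsilon)=\max(\lambda,0).
\]
\end{corollary}

Theorem~\ref{thm:lower} applies to every method whose output is a polynomial of degree $O(N)$ in $x_0$. Within this class, no other closure, polynomial basis or summation rule has a smaller exponent.

\subsection{Weak nonlinearity}

For a compact set $S$ of initial states and a quadratization with $\mu(F_1)<0$, put
\[
R(S)=\frac{\norm{F_2}\,\max_S\norm{\Psi}}{|\mu(F_1)|}.
\]
This number does not change when the quadratic system is rescaled.

\begin{theorem}\label{thm:weak}
Let $S\subset\R^n$ be nonempty and compact. Compute $\mu$ and $R(S)$ either in the supremum norm or in the Euclidean norm. Let $a_0$ be the largest real part of an eigenvalue of $Df(0)$.
\begin{enumerate}
\item If some quadratization has $\mu(F_1)<0$ and $R(S)<1$, then $f(0)=0$, $a_0\leq\mu(F_1)$, and every solution starting in $S$ tends to $0$.
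\item Suppose that $f(0)=0$, $a_0<0$, and every solution starting in $S$ tends to $0$. Then for all $\mu_0\in(a_0,0)$ and $\epsilon>0$ there is a quadratization with $\mu(F_1)\leq\mu_0$ and $R(S)\leq\epsilon$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{ssec:proofweak}. When $R(S)<1$ in the supremum norm, $\norm{\Psi(x(t))}$ does not increase. Then \eqref{eq:FP} gives
\begin{equation}\label{eq:uniform}
\sup_{t\geq0}\ \err_N(t)\leq R(S)^N\max_S\norm{\Psi},\qquad x_0\in S .
\end{equation}

\subsection{Relationship between the results}

Theorem~\ref{thm:one} needs the same information as \eqref{eq:FP}, namely a bound on the solution, and it has no restriction on time. Its exponent $\sigma$ is set by the size of the coefficients. Theorem~\ref{thm:upper} brings the exponent down to any number above $\lambda^+$, at the price of more variables. In the stable case, Theorem~\ref{thm:weak} removes the dependence on time. It also shows that the estimate of Forets and Pouly loses no initial states once the quadratization is free: the sets on which some quadratization certifies \eqref{eq:uniform} with $R(S)<1$ are exactly the compact subsets of the basin.

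\subsection{Examples}

Consider $x'=-x-x^2$ with $x_0=2$. With no additional variables, Lemma~\ref{lem:taylor} gives
\[
\hat x_N(t)=2e^{-t}\sum_{j<N}\big({-2}(1-e^{-t})\big)^j .
\]
This diverges for $t\geq\ln2$, although $\mu(F_1)=-1$. By Theorem~\ref{thm:one}, the truncations of
\[
z'=-cz-z^2+20(c-1)z,\qquad c'=20(c-1)c
\]
converge for every $t$. The constant $20$ cannot be replaced by an arbitrarily small one. Indeed, the function $X$ of Section~\ref{ssec:proofone} has a pole at $u=1-(3/2)^\sigma$, so convergence fails at large times when $\sigma<\ln2/\ln(3/2)$. With more variables, Theorem~\ref{thm:upper} allows every $\sigma>0$, and Theorem~\ref{thm:weak} gives convergence uniformly in time.

For the Van der Pol oscillator, the horizon certified in \cite[Section 4.4]{FP} is about $0.58$. On a compact forward invariant set that avoids the origin we have $\lambda=0$, because the set is attracted by a hyperbolic limit cycle. So for every $\sigma>0$, a single quadratization converges on that set at all times, with order $O(e^{\sigma t})$ for fixed accuracy.

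\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:one}}\label{ssec:proofone}

On the complex ball of radius $2\alpha$ we have $\norm{f}\leq\alpha\sigma/2$. By Picard's theorem in complex time, $x$ extends holomorphically to all $\tau$ at distance less than $2/\sigma$ from $[0,t]$, with $\norm{x(\tau)}\leq2\alpha$.

Put $q=e^{-\sigma t}$, $p=1-q$, $\rho=1-q/2$ and $\tau(u)=-\sigma^{-1}\log(1-u)$. For $|u|\leq\rho$,
\[
-\frac{\ln2}{\sigma}\leq\operatorname{Re}\tau(u)\leq t+\frac{\ln2}{\sigma},\qquad |\operatorname{Im}\tau(u)|\leq\frac{\pi}{2\sigma}.
\]
Since $(\ln2)^2+\pi^2/4<4$, the function
\[
X(u)=\frac{x(\tau(u))}{1-u}=\sum_{j\geq0}b_ju^j
\]
is holomorphic near the disc $|u|\leq\rho$, and $\norm{X(u)}\leq2\alpha/|1-u|$ there.

For small $s$, the solution of \eqref{eq:one} starting at $s(x_0,1)$ is
\[
c=\frac{sq}{1-sp},\qquad z=c\,x(\tau(sp))=sqX(sp).
\]
To check this, note that $\partial_t\tau(sp)=c$, so that $z'=\sigma(c-1)z+c^2f(x(\tau(sp)))$. Since $x(t)=qX(p)$, Lemma~\ref{lem:taylor} gives
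\[
x(t)-\hat x_N(t)=q\sum_{j\geq N}b_jp^j .
\]
In each coordinate, Parseval's identity gives $\sum_j|b_j|^2\rho^{2j}\leq4\alpha^2/(1-\rho^2)$. We apply the Cauchy--Schwarz inequality and use $1-\rho=\rho-p=q/2$:
\[
\err_N(t)\leq\frac{2\alpha q\rho\,(p/\rho)^N}{\sqrt{(1-\rho^2)(\rho^2-p^2)}}
=\frac{4\alpha\rho\,(p/\rho)^N}{\sqrt{(1+\rho)(\rho+p)}}\leq2\sqrt2\,\alpha\,(p/\rho)^N .
\]
Finally $p\leq\rho^2$, so $p/\rho\leq\rho$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{ssec:proofupper}

We keep the variable $c$, which leaves the value $1$ at rate $\sigma$, but we no longer use it to change time. We first pass to variables in which the system is linear up to a small residual. We then let $c$ switch this residual off before the complex solutions reach the region where it is large. The last step makes the resulting polynomial system quadratic.

\subsubsection{A nearly linear lift}

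\begin{lemma}\label{lem:lift}
Let $K$ be compact and forward invariant, $\nu>\lambda^+$, and $\delta,W>0$. There are a number $\Lambda\geq1$, a real polynomial map $P$ with $\Pi P=\id$, and a real matrix $A$ with $\mu(A)\leq\nu$, such that $r=LP-AP$ satisfies
\begin{equation}\label{eq:residual}
\norm{r(x+w)}\leq\frac{\delta}{\Lambda}e^{\Lambda\norm{w}}\qquad(x\in K,\ w\in\CC^n,\ \norm{w}\leq W).
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:lift}. What matters is that the size $\delta/\Lambda$ of the residual is small compared with the length $1/\Lambda$ on which it varies.

\subsubsection{A polynomial switch}

\begin{lemma}\label{lem:switch}
For each $\gamma\in(0,1)$ there is $B_\gamma$ with the following property. Let $\Gamma\geq1$, and put
\[
\DD=\{c\in\CC:|c|\leq1+1/(2\Gamma)\},\qquad E(c)=(\Gamma|1-c|)^\gamma .
\]
Then some real polynomial $H$ satisfies $|H(c)|\leq B_\gamma e^{-3E(c)}$ and $|H(c)-1|\leq B_\gamma\Gamma|1-c|$ on $\DD$.
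\end{lemma}

\begin{proof}
Let $b=3/\cos(\gamma\pi/2)$, $\zeta=\Gamma(1-c)$ and $H_0(c)=\exp(b-b(1+\zeta)^\gamma)$. This function is holomorphic for $|c|<1+1/\Gamma$, and $H_0(1)=1$. On $\DD$ we have $\operatorname{Re}\zeta\geq-1/2$. Hence $|1+\zeta|\geq\max(|\zeta|,1/2)$ and $b\operatorname{Re}(1+\zeta)^\gamma\geq3E(c)$. It follows that $|H_0|\leq e^be^{-3E}$ and $|H_0'|\leq2be^b\Gamma$ on $\DD$.

The Taylor polynomials of $H_0$ at $0$ are real and converge in $C^1(\DD)$. Take one of high degree, and add a constant so that its value at $1$ is $1$. The claim holds with $B_\gamma=3be^b$.
\end{proof}

We now fix the parameters, in this order. Choose $\nu$ and $\gamma\in(0,1)$ with $\lambda^+<\nu<\gamma\sigma$. Put
\[
\alpha=\max\big(1,\max_{x\in K}\norm{x}\big),\quad W=27\alpha,\quad B'=e^3(B_\gamma+2),\quad\delta=\frac{\gamma\sigma-\nu}{8B'} .
\]
Take $\Lambda,P,A,r$ from Lemma~\ref{lem:lift}. Define $\Gamma$ by $\Gamma^\gamma=3\alpha\Lambda$, and take $H$ from Lemma~\ref{lem:switch}. On $\DD$ we have $|c|\leq2$ and $|1-c|\leq3$, so
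\begin{equation}\label{eq:E}
\alpha\Lambda|1-c|\leq E(c)\leq9\alpha\Lambda .
\end{equation}
Finally, put $\kappa=1/(2\Gamma+1)$, $\rho_T=(1-\kappa e^{-\sigma T})^{-1}$ and $\alpha_1=2\max_K\norm{P}+18\alpha$.

Consider the system
\begin{equation}\label{eq:switched}
\begin{aligned}
z'&=Az+\sigma(c-1)z+cH(c)\,r(\Pi z)+\beta(t),&\qquad z(0)&=sP(x_0),\\
c'&=\sigma(c-1)c,& c(0)&=s .
\end{aligned}
\end{equation}
The continuous forcing $\beta$ will account for the last step of the proof.

\begin{proposition}\label{prop:bounded}
Let $x_0\in K$, $|s|\leq\rho_T$, $s\notin\{0,1\}$ and $t_1\leq T$. Suppose that \eqref{eq:switched} holds on $[0,t_1]$ and that
\begin{equation}\label{eq:beta}
\int_0^{t_1}e^{\sigma u}\norm{\beta(u)}\,\dd u\leq\frac{|s|\,|1-s|}{12}.
\end{equation}
Then $\norm{\Pi z}\leq28\alpha$ and $\norm{(z,c)}\leq\alpha_1$ on $[0,t_1]$.
\end{proposition}

\begin{proof}
The second equation gives $1/c=e^{\sigma t}/s-(e^{\sigma t}-1)$. For $t\leq T$ it follows that
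\[
1-\kappa\leq|1/c|\leq3e^{\sigma t}/|s| .
\]
In particular $c\in\DD$. Write $E=E(c(t))$, and let
\[
V(t)=\big(\Gamma|1/c(t)-1|\big)^\gamma=V(0)e^{\gamma\sigma t}>0 .
\]
Since $E=|c|^\gamma V$, we have $E\leq2V$ and $|c|V\leq2E$.

Let $x=\phi_t(x_0)$, $d=z/c-P(x)$ and $w=\Pi z-x=(c-1)x+c\,\Pi d$. Then $d(0)=0$ and
\begin{equation}\label{eq:d}
d'=Ad+H(c)\,r(x+w)-r(x)+\beta/c .
\end{equation}
We claim that $\Lambda\norm{d}\leq V$. As long as this holds, \eqref{eq:E} gives $\Lambda\norm{w}\leq3E$ and $\norm{w}\leq W$, so \eqref{eq:residual} applies. We show that then
\begin{equation}\label{eq:source}
\norm{H(c)\,r(x+w)-r(x)}\leq B'\delta E/\Lambda .
\end{equation}
If $E\geq1$, the decay of $H$ cancels the growth of $r$, and the left side is at most $(B_\gamma+1)\delta/\Lambda$. If $E\leq1$, then $\Gamma|1-c|\leq E$, so
\[
|H(c)-1|\,\norm{r(x+w)}\leq e^3B_\gamma\delta E/\Lambda .
\]
In this case Schwarz's lemma on the ball $\norm{w}\leq3/\Lambda$ also gives $\norm{r(x+w)-r(x)}\leq(e^3+1)\delta E/\Lambda$. This proves \eqref{eq:source}.

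Now apply variation of constants to \eqref{eq:d}, using \eqref{eq:beta} and \eqref{eq:source}:
\begin{align*}
\Lambda\norm{d(t)}&\leq2B'\delta\int_0^te^{\nu(t-u)}V(u)\,\dd u+\tfrac14\Lambda|1-s|e^{\nu t}\\
&\leq\tfrac14V(t)+\tfrac12V(t).
\end{align*}
The last line uses $\Lambda|1-s|\leq E(s)\leq2V(0)$ and $\nu<\gamma\sigma$. The claim follows by continuity. Consequently $\norm{\Pi z}\leq\alpha+W$ and $\norm{z}\leq2\norm{P(x)}+2E/\Lambda\leq\alpha_1$. Also $|c|\leq2\leq\alpha_1$.
\end{proof}

\subsubsection{Reduction to the quadratic case}

With $\beta=0$, system \eqref{eq:switched} has the form $Z'=G(Z)$, where $Z=(z,c)$ and $G$ is a real polynomial map of some degree $k\geq2$ with $G(0)=0$. The map $Z_0=(P,1)$ satisfies $LZ_0=G(Z_0)$, because $H(1)=1$.

An arbitrary quadratization of $G$ need not work. Lemma~\ref{lem:taylor} multiplies a new variable standing for $Z^{[i]}$ by $s$, whereas Proposition~\ref{prop:bounded} corresponds to $s^i$. We correct this by fast relaxation.

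For $i\leq k$, the derivative of $Z^{[i]}$ along $G$ has degree at most $2k-1$ and no constant term. So it equals $Q_i(Z,Z^{[2]},\ldots,Z^{[k]})$ for a real polynomial map $Q_i$ of degree at most two with $Q_i(0)=0$. We write the arguments of $Q_i$ as $Y=(Y_1,\ldots,Y_k)$. We take the last component of $Q_1$ to be $\sigma(c-1)c$, where $c$ is the last component of $Y_1$. For every $M>0$, the map $\Psi=(Z_0,Z_0^{[2]},\ldots,Z_0^{[k]})$ and the system
\[
Y_1'=Q_1(Y),\qquad Y_i'=Q_i(Y)+M(Y_{i-1}\otimes Y_1-Y_i)\quad(2\leq i\leq k)
\]
form a quadratization of $f$.

Let $\Delta_i=Y_i-Y_1^{[i]}$, so that $\Delta_1=0$. Then
\[
Y_1'=G(Y_1)+(\beta,0),\qquad \Delta_i'=M(\Delta_{i-1}\otimes Y_1-\Delta_i)+U_i\quad(2\leq i\leq k).
\]
Here $\beta$ and the $U_i$ are polynomials in $(Y_1,\Delta)$ that vanish at $\Delta=0$ and do not depend on $M$. We use the weighted norm $|\Delta|=\max_i(4\alpha_1)^{-i}\norm{\Delta_i}$. The constants below do not depend on $M$, $T$, $s$ or $x_0$.

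Start the system at $s\Psi(x_0)$, with $x_0\in K$, $|s|\leq\rho_T$ and $s\notin\{0,1\}$. Since $\Delta_i(0)=(s-s^i)Z_0(x_0)^{[i]}$, there is $B_0$ with $|\Delta(0)|\leq B_0|s||1-s|\leq6B_0$. On the compact region
\[
\norm{Y_1}\leq2\alpha_1,\qquad|\Delta|\leq6B_0+1,
\]
both $\norm{\beta}$ and $|U|$ are at most $B_1|\Delta|$ for some $B_1$. While the solution stays in this region, the upper right derivative of $|\Delta|$ is at most $(-M/2+B_1)|\Delta|$. Choose
\[
M=4(B_1+\sigma+12B_0B_1).
\]
Then $|\Delta(t)|\leq B_0|s||1-s|e^{-Mt/4}$, and \eqref{eq:beta} holds. Proposition~\ref{prop:bounded} gives $\norm{Y_1}\leq\alpha_1$. So the solution cannot reach the boundary of the region during $[0,T]$.

We have shown that $\Phi_T(s\Psi(x_0))$ exists and that $\norm{\Pi\Phi_T(s\Psi(x_0))}\leq28\alpha$ for $|s|\leq\rho_T$; the cases $s=0$ and $s=1$ are immediate. The value at $s=1$ is $x(T)$. By Lemma~\ref{lem:taylor} and Cauchy's inequalities,
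\[
\err_N(T)\leq28\alpha\sum_{j>N}\rho_T^{-j}\leq\frac{28\alpha}{\kappa}\,e^{\sigma T}\left(1-\kappa e^{-\sigma T}\right)^N .
\]
The quadratization does not depend on $T$, so the theorem follows. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{ssec:prooflower}

The set $K'=\phi_{t_0}(K)$ is compact and forward invariant, and $\lambda(K')=\lambda$ by the chain rule. In this proof $a(t)$ refers to $K'$. Choose $d_0>0$ so that $K$ contains the closed real $2d_0$-neighbourhood of $K'$. Fix $T\geq0$. We first find $x\in K'$ and $w\in\R^n$ with
\begin{equation}\label{eq:extremal}
\norm{D\phi_T(x)w}=1,\qquad\norm{D\phi_t(x)w}\leq e^{-\lambda(T-t)}\quad(0\leq t\leq T).
\end{equation}

Let $0<\nu<\lambda$. The function $a(t)e^{-\nu t}$ tends to infinity. So there is $t_*\geq T$ at which it attains its maximum over $[0,t_*]$. Choose $x_*\in K'$ and a real unit vector $v$ with $\norm{D\phi_{t_*}(x_*)v}=a(t_*)$. Then
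\[
x=\phi_{t_*-T}(x_*),\qquad w=D\phi_{t_*-T}(x_*)v/a(t_*)
\]
satisfy \eqref{eq:extremal} with $\nu$ in place of $\lambda$. Letting $\nu\to\lambda$ and passing to a convergent subsequence gives \eqref{eq:extremal}.

Apply Lemma~\ref{lem:tube} on $K'$, with $\nu=\lambda$, to the vector $bw$, where $b=\min(b_0,d_0)$. It gives $\norm{\phi_T(x+bw)-\phi_T(x)}\geq b/2$. Put $\epsilon_0=b/8$. If $p$ is within $\epsilon_0$ of $\phi_T$ on $K$, then
\[
\norm{p(x+bw)-p(x)}\geq b/4 .
\]
Moreover $\norm{p}\leq B:=1+\max_{y\in K}\norm{y}$ on $K$. Consider the segment of half-length $2d_0$ centred at $x$ in the direction $w$. On its middle half, Bernstein's inequality bounds the derivative of $p$ by $B\deg p/d_0$. Since $\norm{bw}\leq be^{-\lambda T}\leq d_0$, we get
\[
\frac b4\leq\frac{B\deg p}{d_0}\,be^{-\lambda T}.
\]
The theorem holds with $c_0=d_0/(4B)$. \qed

\subsection{Proof of Theorem \ref{thm:weak}}\label{ssec:proofweak}

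\subsubsection{Necessity}

Let $z(t)=\Psi(x(t))$ with $x_0\in S$. The upper right derivative of $\norm{z}$ is at most $(\mu(F_1)+\norm{F_2}\norm{z})\norm{z}$. If $R(S)<1$, then $\norm{z}$ decreases to $0$. Hence $x=\Pi z$ exists for all $t\geq0$ and tends to $0$. By continuity $\Psi(0)=0$, and \eqref{eq:quad} gives $f(0)=0$. Differentiating \eqref{eq:quad} at $0$ gives $D\Psi(0)Df(0)=F_1D\Psi(0)$. Since $D\Psi(0)$ is injective, every eigenvalue of $Df(0)$ is an eigenvalue of $F_1$. So $a_0\leq\mu(F_1)$.

\subsubsection{A polynomial polyhedron in the basin}

For the converse, choose $a_0<\nu_0<\nu<\mu_0$. Let $\mathcal B\subset\CC^n$ be the set of complex initial states whose solutions exist for all $t\geq0$ and tend to $0$. By linearized stability, $\mathcal B$ is open and $\norm{\phi_t}=O(e^{\nu_0t})$ on each of its compact subsets. The set $K=\{0\}\cup\bigcup_{t\geq0}\phi_t(S)$ is a compact subset of $\mathcal B\cap\R^n$.

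\begin{lemma}\label{lem:polyhedron}
For every $\epsilon_1>0$ there is a real polynomial map $v:\CC^n\to\CC^l$ with $v(0)=0$ and $\Pi v(x)=x/b$ for some $b>0$, such that $\{\norm{v}\leq4\}\subset\mathcal B$ and
\begin{equation}\label{eq:v}
\norm{v(\phi_t(x))}_2+\norm{(Lv)(\phi_t(x))}_2\leq\epsilon_1e^{\nu_0t}\qquad(x\in S,\ t\geq0).
\end{equation}
\end{lemma}

\begin{proof}
A polynomial that vanishes at $0$ is $O(e^{\nu_0t})$ along the solutions from $S$. Choose $b$ so large that $K\subset[-b,b]^n$ and that $x/b$ satisfies \eqref{eq:v} with $\epsilon_1/2$.

The set $Y=\{\zeta\in\CC^n:\norm{\zeta}\leq4b\}\setminus\mathcal B$ is compact. For each $\zeta\in Y$ there is a real polynomial $p$ with $p(0)=0$ and $\max_K|p|<1<|p(\zeta)|$. If $\zeta$ is real, this follows from the Weierstrass theorem. If some $\zeta_i$ is not real, take $p=(T_j(x_i/b)-T_j(0))/3$, where $T_j$ is a Chebyshev polynomial of high degree.

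By compactness, finitely many such polynomials $p_1,\ldots,p_k$ satisfy $\max_i|p_i|>1$ on $Y$. Put $v=(x/b,p_1^j,\ldots,p_k^j)$. For large $j$ we have $\norm{v}>4$ on $Y$. Inequality \eqref{eq:v} also holds for large $j$, because $j\max_K|p_i|^{j-1}\to0$.
\end{proof}

The next lemma expresses any residual through $v$, with a constant that does not depend on the degree or on the number of components of the residual. It is proved in Appendix~\ref{app:oka}.

\begin{lemma}\label{lem:oka}
Let $v$ be as above, and let $\Omega=\{x\in\CC^n:\norm{v(x)}\leq3\}$. There is a constant $B_v$ with the following property. Let $m\geq1$, let $\norm{\cdot}_*$ be a norm on $\CC^m$ that is invariant under conjugation, and let $r:\CC^n\to\CC^m$ be a real polynomial map. Then $r=\Theta\circ v$ for a real polynomial map $\Theta(y)=\sum_\omega\Theta_\omega y^\omega$ with
\[
\sum_\omega\norm{\Theta_\omega}_*\leq B_v\max_\Omega\norm{r}_* .
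\]
\end{lemma}

\subsubsection{A weakly nonlinear polynomial system}

Apply the construction of Section~\ref{ssec:shift} to $g_\theta=v\circ\phi_\theta$ on $\mathcal B$. Let $\norm{\cdot}_*$ be the supremum norm in the first case of the theorem, and $\norm{\cdot}_h$ in the Euclidean case.

By \eqref{eq:v}, both $p_\theta$ and $\partial_\theta p_\theta$ have Euclidean norm at most $B\epsilon_1e^{-(\nu-\nu_0)\theta}$ on $S$, where $B$ depends only on $\nu$ and $\vartheta$. Fix $\epsilon_1\leq1$ so that the supremum and $H^1$ norms of $\theta\mapsto p_\theta$ are at most $1/4$ on $S$, for every $T$. This fixes $v$, the compact set $\Omega\supset S$, and $B_v$. Put $\kappa=\mu_0-\nu$.

Here $Lg_\theta=\partial_\theta g_\theta$. By \eqref{eq:q}, $q_\theta$ vanishes for $\theta\leq T-1$, and both $q_\theta$ and $\partial_\theta q_\theta$ are $O(e^{-(\nu-\nu_0)T})$ on $\Omega$. Take $T$ large and then $h$ small. Lemma~\ref{lem:shift} gives
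\begin{equation}\label{eq:small}
\max_S\norm{P}_*<\tfrac12,\qquad\max_\Omega\norm{LP-AP}_*<\kappa/B_v .
\end{equation}

The set $\{\norm{v}\leq4\}$ is compact and polynomially convex. By the Oka--Weil theorem \cite[Section 2.7]{hormander}, every function holomorphic near it is a uniform limit of polynomials on it. By Cauchy's estimates, the derivatives converge on $\Omega$. Our functions commute with conjugation and vanish at $0$, so the approximants can be taken real and zero at $0$. We may therefore assume that $P$ is a real polynomial map with $P(0)=0$, that its first block is still $v$, and that \eqref{eq:small} holds.

Apply Lemma~\ref{lem:oka} to $r=LP-AP$. Then $\Theta(0)=r(0)=0$. By Lemma~\ref{lem:shift}, each monomial in $v$ is a product of linear functionals of $P$ of norm at most one. In the Euclidean case, pass to coordinates that are orthonormal for $\norm{\cdot}_h$. This norm treats the $l$ components of the blocks alike and orthogonally, so the first block of the new coordinates can be taken proportional to $y_0$.

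From here on, norms and logarithmic norms are those of the case under consideration. We have obtained an exact identity
\[
LP=AP+\sum_{j=1}^kG_jP^{[j]},\qquad\mu(A)\leq\nu,\quad\sum_j\norm{G_j}\leq\kappa,\quad\max_S\norm{P}\leq\tfrac12,
\]
in which $\Pi P$ is a nonzero multiple of $x$.

\subsubsection{Weighted reduction to the quadratic case}

For $d\geq k$, put $\Psi_i=i^2P^{[i]}$ for $1\leq i\leq d$. On $S$ we have $\norm{\Psi}\leq\sum_ii^22^{-i}\leq6$. Moreover
\[
L\Psi_i=A^{(i)}\Psi_i+\sum_{j=1}^kG_j^{(i)}\,i^2P^{[i+j-1]} .
\]
With $q=i+j-1$, $q_1=\lfloor q/2\rfloor$ and $q_2=\lceil q/2\rceil$, substitute
\[
i^2P^{[q]}=
\begin{cases}
(i/q)^2\,\Psi_q&\text{if }q\leq d,\\[2pt]
i^2(q_1q_2)^{-2}\,\Psi_{q_1}\otimes\Psi_{q_2}&\text{if }q>d .
\end{cases}
\]
In the second case $d/2\leq q_1\leq q_2\leq d$. This defines $F_1$ and $F_2$ satisfying \eqref{eq:quad}.

In the supremum norm, \eqref{eq:kron} shows that block row $i$ contributes at most $i(\nu+\kappa)=i\mu_0\leq\mu_0$ to $\mu(F_1)$. In the Euclidean norm we use $2i\norm{z_i}\norm{z_q}\leq i\norm{z_i}^2+q\norm{z_q}^2$ to get
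\[
\langle z,F_1z\rangle\leq(\nu+\kappa)\sum_ii\norm{z_i}^2\leq\mu_0\norm{z}^2 .
\]
So $\mu(F_1)\leq\mu_0$ in both cases.

For fixed $j$, the blocks of $F_2$ that come from $G_j$ lie in distinct block rows and distinct block columns. Each has norm at most $d\norm{G_j}\cdot16/d^2$. Summing over $j$ gives $\norm{F_2}\leq16\kappa/d$. Hence
\[
R(S)\leq\frac{96\kappa}{d\,|\mu_0|},
\]
which is at most $\epsilon$ for large $d$. Finally we multiply $\Psi$ by a constant so that $\Pi\Psi=\id$. This changes neither $F_1$ nor $R(S)$. \qed

\section{Conclusion}\label{sec:conclusion}

For bounded solutions, the finite convergence time of Carleman linearization can be removed by the choice of quadratization. The same is true of the condition $R<1$ on compact subsets of the basin of an exponentially stable origin. On a trapping region, no such choice avoids growth of the order at the Lyapunov rate. We leave three questions open.

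\begin{itemize}
\item How many variables, and of what degree, are needed in Theorems~\ref{thm:upper} and~\ref{thm:weak}? For algorithms, the main issue is to identify systems for which this number is polynomial in $n$.
\item The quadratizations of Theorem~\ref{thm:upper} have large coefficients. When $\lambda\geq0$, how small can $\mu(F_1)$ and $\norm{F_2}\max_K\norm{\Psi}$ be made simultaneously?
\item Near a stable limit cycle, is there always one quadratization for which the required order grows only polynomially with time?
\end{itemize}

\appendix

\section{Proof of Lemma \ref{lem:lift}}\label{app:lift}

We apply Section~\ref{ssec:shift} to band-limited approximations of the flow. Choose $\lambda^+<\nu_0<\nu_1<\nu_2<\nu$. For large $T$ put
\[
\eta=e^{-\nu_1T},\qquad\Xi=e^{\nu_2T}.
\]
Implied constants are independent of $T$ and of $\theta\in[0,T]$. Since $\Xi\eta$ grows exponentially in $T$,
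\begin{equation}\label{eq:negligible}
\eta^{-1}(\Xi\eta)^{-j}=O(e^{-\nu T})\qquad\text{for all sufficiently large }j .
\end{equation}

\paragraph{Cutting off.}
For $x\in K$, $\norm{w}\leq4\eta$ and $t\leq T$,
\[
\norm{D\phi_t(x)w}=O\big(e^{-(\nu_1-\nu_0)T}\big)\,e^{-\nu_0(T-t)} .
\]
By Lemma~\ref{lem:tube}, for large $T$ the maps $\phi_\theta$ and $\partial_\theta\phi_\theta=f\circ\phi_\theta$ are holomorphic and $O(1)$ on the complex $4\eta$-neighbourhood of $K$.

Let $\chi$ be a smooth real function on $\R^n$, equal to $1$ on the $2\eta$-neighbourhood of $K$ and supported in the $3\eta$-neighbourhood, whose derivatives of order $j$ are $O(\eta^{-j})$. Put $u_\theta=\chi\cdot(\phi_\theta-\id)$, extended by zero. By Cauchy's estimates, $u_\theta$ and $\partial_\theta u_\theta$ are $O(\eta^{-j})$ in $C^j(\R^n)$ for each $j$.

\paragraph{Smoothing.}
Let $\psi$ be a real even function whose Fourier transform is smooth, equals $1$ for $\sum_i|\xi_i|\leq1/2$, and vanishes for $\sum_i|\xi_i|\geq1$. Then $\psi$ is entire. By the Paley--Wiener theorem, $|\psi(y+\mathrm{i}y')|=O((1+\norm{y})^{-j}e^{\norm{y'}})$ for real $y,y'$ and each $j$. Consequently
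\begin{equation}\label{eq:PW}
|\psi(y+\omega)|\leq B_j(1+\norm{y})^{-j}e^{2\norm{\omega}}\qquad(y\in\R^n,\ \omega\in\CC^n).
\end{equation}
Let $S_\Xi$ be convolution with $\Xi^n\psi(\Xi\,\cdot)$. The kernel $\psi$ has integral $1$, and all its higher moments vanish. So Taylor's formula gives $\sup\norm{S_\Xi u-u}=O(\Xi^{-j}\norm{u}_{C^j})$.

Set $g_\theta=\id+S_\Xi u_\theta$. These maps are entire and real on $\R^n$, and $g_0=\id$. On the real $\eta$-neighbourhood of $K$ we have $\id+u_\theta=\phi_\theta$, and therefore
\[
Lg_\theta-\partial_\theta g_\theta=(L-\partial_\theta)(S_\Xi u_\theta-u_\theta)=O\big(\eta^{-1}(\Xi\eta)^{-j}\big).
\]
The factor $\vartheta'(T-\theta)$ vanishes for $\theta\leq T-1$. Hence \eqref{eq:q} and \eqref{eq:negligible} give $q_\theta=O(e^{-\nu T})$ on this neighbourhood. On all of $\R^n$ we have the crude bound
\[
\norm{q_\theta(y)}=O\big(\eta^{-1}(1+\norm{y})^{1+\deg f}\big).
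\]

\paragraph{Complex points.}
Differentiation and multiplication by polynomials do not enlarge the support of a Fourier transform. So the Fourier transform of the tempered distribution $q_\theta$ is supported in $\sum_i|\xi_i|\leq\Xi$, and $q_\theta=S_{4\Xi}q_\theta$. Both sides are entire. Thus, for $x\in K$ and $w\in\CC^n$,
\[
q_\theta(x+w)=\int_{\R^n}\psi(y+4\Xi w)\,q_\theta\Big(x-\frac{y}{4\Xi}\Big)\,\dd y .
\]
We use the bound near $K$ where $\norm{y}\leq4\Xi\eta$, and the crude bound elsewhere. By \eqref{eq:PW} with large $j$, and \eqref{eq:negligible},
\[
\norm{q_\theta(x+w)}=O(e^{-\nu T})\,e^{8\Xi\norm{w}} .
\]
Put $\Lambda=8\Xi$. Since $\Lambda e^{-\nu T}\to0$, we can fix $T$ so that the right side is at most $\frac{\delta}{3\Lambda}e^{\Lambda\norm{w}}$.

\paragraph{Discretization.}
Define $P$ and $A$ by \eqref{eq:shift}. The set $\{x+w:x\in K,\ \norm{w}\leq W\}$ is compact. By Lemma~\ref{lem:shift}, we have $\mu(A)\leq\nu$, and \eqref{eq:residual} holds with $2\delta/3$ for small $h$. Finally, replace the entire map $P$ by a Taylor polynomial at $0$ of high degree. This polynomial is real, its first block is still $\id$, and \eqref{eq:residual} holds with $\delta$. \qed

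\section{Proof of Lemma \ref{lem:oka}}\label{app:oka}

Let $\mathcal D_\rho$ be the open polydisc of radius $\rho$ in $\CC^l$. The image $X=v(\CC^n)$ is the graph defined by the polynomials
\[
e_i(y)=y_i-v_i(b\,\Pi y),\qquad n<i\leq l,
\]
whose differentials are independent everywhere. We use two consequences of Cartan's theorems on Stein manifolds \cite[Chapter VII]{hormander}.
\begin{enumerate}
\item[(a)] Every holomorphic function on $X\cap\mathcal D_\rho$ extends holomorphically to $\mathcal D_\rho$.
\item[(b)] Every holomorphic function on $\mathcal D_\rho$ that vanishes on $X\cap\mathcal D_\rho$ equals $\sum_ih_ie_i$, with the $h_i$ holomorphic on $\mathcal D_\rho$.
\end{enumerate}

Regard a scalar polynomial $g$ on $\CC^n$ as the function $g(b\,\Pi y)$ on $X$. By (a) with $\rho=3$ and the open mapping theorem for Fr\'echet spaces, it has a holomorphic extension that is bounded on $\mathcal D_2$ by $B\max_\Omega|g|$, where $B$ depends only on $v$.

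Let $\mathcal Eg$ be the holomorphic function of least $L^2(\mathcal D_2)$ norm that agrees with $g$ on $X\cap\mathcal D_2$. It is obtained from any square integrable extension by an orthogonal projection, so it depends linearly on $g$. Its supremum on $\mathcal D_{3/2}$ is controlled by its $L^2$ norm. Hence its Taylor coefficients satisfy
\[
|(\mathcal Eg)_\omega|\leq B'(2/3)^{|\omega|}\max_\Omega|g|,
\]
with $B'$ depending only on $v$.

Now apply $\mathcal E$ to each component of $r$. We may assume $r\neq0$. Then $\max_\Omega\norm{r}_*>0$, since $\Omega$ contains a neighbourhood of $0$. Testing with linear functionals of norm one and summing over $\omega$ gives
\[
\sum_\omega\norm{(\mathcal Er)_\omega}_*\leq3^lB'\max_\Omega\norm{r}_* .
\]
By (b), $\mathcal Er=r(b\,\Pi y)+\sum_ih_ie_i$ with vector-valued $h_i$ holomorphic on $\mathcal D_2$. The Taylor coefficients of the $h_i$ are absolutely summable. Replace each $h_i$ by a Taylor polynomial of high degree. This gives a polynomial map $\Theta$ with
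\[
\sum_\omega\norm{\Theta_\omega}_*\leq2\cdot3^lB'\max_\Omega\norm{r}_* .
\]
Since $e_i\circ v=0$, the identity $\Theta\circ v=r$ is exact. Taking the real parts of the coefficients preserves both the identity and the bound. \qed

\end{document}
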